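# Information Coefficients on Block Grids: Exact Formulas for Any Three Variables and for Any Number of Pairwise Dependent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Grid-based information coefficients partition each variable separately and maximize a normalized mutual information. With three or more variables, refining a partition can raise or lower the objective, which makes the optimum hard to find. We determine the population optimum over *block grids*, whose bins are arbitrary measurable sets of blocks of independent observations, with no limit on block length or number of bins. There are three results. (1) For any target and any number of pairwise dependent factors, we characterize all jointly attainable mutual informations between the target and the subsets of factors, per bit of the target partition. The only constraints are nonnegativity and the Brascamp–Lieb inequalities of a single observation. (2) For every triple of random variables, the trivariate information coefficient maximized over block grids has a single-letter formula. It involves only the three bivariate marginals. (3) For $m\ge3$ pairwise dependent variables, the proper marginals determine the block-grid maximum exactly when $m$ is odd, and the minimum exactly when $m$ is even.

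**Keywords:** trivariate associations; maximal information coefficient; co-information; hypercontractivity; distributed quantization

## 1. Introduction

A table with thousands of columns contains billions of triples, and an analyst can inspect only a few. A score is needed to rank them, and it should reveal something that the pairs of columns do not.

The maximal information coefficient (MIC) [1] scores a pair by the largest normalized mutual information on a grid. Liu et al. [2] carried this idea to three variables. Their quadratic optimized trivariate information coefficient (QOTIC) maximizes the trivariate mutual information divided by the logarithm of the smallest number of bins. They identify the choice of partition as a main difficulty, argue that the score finds associations missed by pairwise screening, and leave the case of more variables open.

We ask what such a score can achieve when every way of partitioning the columns separately is allowed. A bin may be any measurable set, and it may depend on several rows of its column. The resulting coefficient is the least upper bound on the population QOTIC that cannot be increased by processing blocks of each column separately. It thus supplies the data-processing property advocated by Kinney and Atwal [3]. Although it is defined by an optimization over blocks of unbounded length, it can be expressed through the distribution of one row.

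We prove three theorems, all about population values.

1. For pairwise dependent factors and an arbitrary target, Theorem 1 gives the whole region of normalized information profiles attainable on block grids. This evaluates every coefficient that is linear in the mutual informations between the target and subsets of factors.
2. For every triple, Theorem 2 gives the block-grid maximum of the trivariate coefficient. Two triples with the same bivariate marginals receive the same score, however their joint distributions differ.
3. For $m\ge3$ pairwise dependent variables, Theorem 3 shows that the parity of $m$ decides whether the maximum or the minimum can see beyond the proper marginals.

Section 2 reviews earlier work. Section 3 gives the construction and proves Theorem 1. Section 4 treats three variables, Section 5 treats more, and Section 6 concludes.

## 2. Related Works

For two variables, the block problem is classical. The largest information about one variable per bit describing the other is the strong data-processing constant [4,5]. Kim et al. [6] proposed this constant as a measure of association. It is the one-factor case of Theorem 1.

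Work on more variables follows three lines. The first concerns inequalities. Hypercontractive and Brascamp–Lieb inequalities have entropic forms that pass to product distributions [7–10]; see [11] for recent results. The necessity half of Theorem 1 is an application of this theory. Our contribution is sufficiency: for pairwise dependent factors there are no further constraints, even with coefficients of mixed sign.

The second line concerns distributed quantization. Courtade and Weissman [12] found the information that rate-limited encoders can retain about a target when their observations are conditionally independent. Pichler et al. [13] gave bounds for distributed clustering. Our problem charges only for the bins of the target, but it prescribes the information of all subsets at once. Some subsets must therefore be prevented from learning too much.

The third line concerns the meaning of trivariate information. James and Crutchfield [14] exhibited different dependence structures with identical Shannon measures. For fixed variables, Van Santen et al. [15] split the co-information into a pairwise part and a triadic part. Entropic constraints on triples without a common cause were studied in [16,17].

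Our construction borrows several tools. Encoding information in the position of a rare event comes from capacity per unit cost [18]. Lemma 5 combines the modulo-two sum idea of Körner and Marton [19], additive randomized encodings [20], and randomization by permutations [21]. That every finite function has a statistically secure additive encoding is due to Bitansky et al. [22]. We prove the version we need in full.

## 3. Proposed Method

### 3.1. Multivariate Mutual Information

Logarithms are natural, and $D(\cdot\|\cdot)$ denotes relative entropy. For finite-valued $U_1,\dots,U_d,W$, the multivariate mutual information, or co-information, is

$$
I(U_1;\dots;U_d;W)=\sum_{S}(-1)^{|S|+1}I(U_S;W). \tag{1}
$$

Here and below, $S$ and $T$ range over nonempty subsets of $[d]=\{1,\dots,d\}$, and $U_S=(U_i)_{i\in S}$. Expression (1) is symmetric in all $d+1$ variables. For $d=2$ it is the quantity used in [2], and it is at most each of the three pairwise mutual informations.

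### 3.2. Block Grids and the Characteristic Region

A row consists of *factors* $X_1,\dots,X_d$ and a *target* $Z$, with values in standard Borel spaces and joint law $P$. Rows are independent. We write $X_i^N$ for $N$ entries of column $i$. The factors are *pairwise dependent* if no two of them are independent.

**Definition 1.** *Block grid and characteristic region.* A block grid consists of an integer $N\ge1$ and finite-valued measurable maps

$$
U_i=f_i(X_i^N),\qquad W=g(Z^N)\in\{1,\dots,z\}.
$$

Each axis has at least two bins, some of which may be empty. The *profile* of the grid is

$$
\phi(S)=\frac{I(U_S;W)}{\log z}.
$$

The characteristic region $\Pi$ is the closure of the set of all profiles.

**Definition 2.** *Block information coefficients.* The coefficients $C^+$ and $C^-$ are the suprema, over block grids, of

$$
\frac{\pm I(U_1;\dots;U_d;W)}{\log(\text{smallest number of bins on an axis})}.
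$$

For three real variables, restricting $C^+$ to $N=1$ and interval bins gives what we call the population QOTIC.

Constant maps show that $C^\pm\ge0$. For a nonnegative numerator, choosing the smallest denominator amounts to choosing the best axis as target. Hence

$$
C^\pm=\max_{\text{choice of target}}\ \max_{\phi\in\Pi}\ \pm\sum_S(-1)^{|S|+1}\phi(S). \tag{2}
$$

**Definition 3.** *Tilts and ribbons.* A *source* $c$ is either the target $Z$ or a set $T$ of factors. Write $S\prec Z$ for every $S$, and $S\prec T$ when $S\subseteq T$.

A *tilt* of $c$ is a law $Q$ for that source with $D_c(Q):=D(Q\|P_c)<\infty$. Extend $Q$ to the row by keeping the conditional law of the other variables, and put $D_S(Q)=D(Q_{X_S}\|P_{X_S})$.

The *ribbon* $\mathcal R_c$ is the set of nonnegative vectors $(\lambda_S)_{S\prec c}$ such that

$$
\sum_{S\prec c}\lambda_S D_S(Q)\le D_c(Q)\quad\text{for every tilt }Q\text{ of }c. \tag{3}
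$$

These are the entropic Brascamp–Lieb inequalities of one row. By data processing, $D_S(Q)\le D_c(Q)$ whenever $S\prec c$.

### 3.3. Generating the Characteristic Region

Algorithm 1 outlines how a desired profile $\phi$ is produced.

**Algorithm 1: Generating a block grid with a prescribed profile.**

1. For each source, choose tilts whose divergences are adapted to $\phi$.
2. Form a block with one segment of rows for each source. The segment of $Z$ carries the signal, and the other segments are decoys.
3. Raise a flag $F_T$ if the columns in $T$ look tilted in the signal segment or in the decoy of some $T'\supseteq T$.
4. Take many blocks. Let $W$ be the position of the first block whose target entries predict the signal.
5. Encode the flags in separate columns, so that a set $S$ can read the flags $F_T$ with $T\subseteq S$ and essentially nothing else.

A set $S$ can narrow the search for $W$ to the blocks in which all its flags are raised. Its information is governed by the frequency of those blocks, and the decoy of $S$ sets that frequency.

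### 3.4. Mathematical Analysis

We use the convention $\phi(Z)=1$.

**Theorem 1.** *Suppose that $X_1,\dots,X_d$ are pairwise dependent, and let $Z$ be arbitrary. Then $\Pi$ consists exactly of the nonnegative vectors $\phi$ satisfying*

$$
\sum_{S\prec c}\lambda_S\,\phi(S)\le\phi(c)
\qquad\text{for every source }c\text{ and every }\lambda\in\mathcal R_c. \tag{4}
$$

Lemma 1 proves necessity. Lemmas 2–4 obtain the profile from flags that may read several columns. Lemma 5 replaces these flags by functions of single columns, and it is the only step that uses pairwise dependence.

**Lemma 1.** *For every $P$, each $\phi\in\Pi$ is nonnegative and satisfies (4).*

**Proof.** We first recall why (3) extends to $N$ rows. Let $Q$ be a law for $N$ entries of the source, with finite divergence from $P_c^N$. Let $Q^{(k)}$ be the conditional law of the $k$th entry given the earlier ones. The chain rule gives

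$$
D(Q\|P_c^N)=\sum_k E\,D_c(Q^{(k)}).
$$

For $S\prec c$, the conditional law of the $k$th value of $X_S$ given its earlier values is a conditional average of $Q^{(k)}_{X_S}$. The chain rule and convexity therefore give

$$
D(Q_{X_S^N}\|P_{X_S}^N)\le\sum_k E\,D_S(Q^{(k)}).
$$

Applying (3) to each $Q^{(k)}$ proves the $N$-row inequality.

Now fix a block grid and a value $w$ of positive probability. For $c=Z$, take $Q=P_{Z^N|W=w}$, whose divergence is $-\log P(W=w)$. For $c=T$, give $Q$ the density $P(U_T=u\mid W=w)/P(U_T=u)$ on the set $\{U_T=u\}$. Its divergence is $D(P_{U_T|W=w}\|P_{U_T})$.

In both cases, $U_S$ has law $P_{U_S|W=w}$ under $Q$ for $S\prec c$. Apply data processing and average over $w$. This bounds $\sum_{S\prec c}\lambda_S I(U_S;W)$ by $H(W)\le\log z$ in the first case and by $I(U_T;W)$ in the second. Divide by $\log z$ and pass to the closure. □

**Lemma 2.** *Suppose that $\phi\ge0$ satisfies (4) for a source $c$. For every $\varepsilon>0$ there is a finite list of weights $\theta_j>0$ and tilts $Q^j$ of $c$ such that*

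$$
\sum_j\theta_jD_c(Q^j)\le\phi(c)+\varepsilon,\qquad
\sum_j\theta_jD_S(Q^j)\ge\phi(S)-\varepsilon\quad(S\prec c). \tag{5}
$$

**Proof.** Let $\mathcal K$ be the set of pairs $(h,\psi)$ for which some finite, possibly empty, list satisfies

$$
h\ge\sum_j\theta_jD_c(Q^j),\qquad \psi(S)\le\sum_j\theta_jD_S(Q^j)\quad(S\prec c).
$$

This is a convex cone. We must show that its closure contains $(\phi(c),(\phi(S))_{S\prec c})$.

Otherwise, separation gives $(\lambda_0,\lambda)$ with $\lambda\cdot\psi\le\lambda_0h$ on $\mathcal K$ and $\lambda\cdot\phi>\lambda_0\phi(c)$. Within $\mathcal K$ we may increase $h$ and decrease $\psi$, so all these coefficients are nonnegative. Since $h\ge0$ on $\mathcal K$, we may increase $\lambda_0$ slightly and assume that it is positive. Then $\lambda/\lambda_0\in\mathcal R_c$, which contradicts (4). □

For a family of variables $(F_T)$, call $G_S=(F_T)_{T\subseteq S}$ the *view* of $S$.

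**Lemma 3.** *Let $\phi\ge0$ satisfy (4), and fix $\varepsilon>0$. For all large $n$ there are a block of rows, an event $E$ determined by its target entries, and binary flags $F_T$ determined by its columns in $T$, such that*

$$
P(E)\ge e^{-n(1+2\varepsilon)},\qquad
\left|\tfrac1nD(P_{G_S|E}\|P_{G_S})-\phi(S)\right|\le2\varepsilon+o(1) \tag{6}
$$

*for every $S$.*

**Proof.** For each source $c$, take a list from Lemma 2 and a separate segment of $\sum_j\lfloor n\theta_j\rfloor$ rows. Let $\mathbb Q^c$ be the product law on this segment under which $\lfloor n\theta_j\rfloor$ rows follow $Q^j$. These laws serve only to define events. The actual rows follow $P$.

For $S\prec c$, let $A_{c,S}$ be the event that the log-likelihood ratio of the columns $S$ in this segment, for $\mathbb Q^c$ against $P$, is at least $n(\phi(S)-2\varepsilon)$. Markov's inequality gives

$$
P(A_{c,S})\le e^{-n(\phi(S)-2\varepsilon)}. \tag{7}
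$$

Put $A_c=\bigcap_{S\prec c}A_{c,S}$. By (5) and the law of large numbers, $\mathbb Q^c(A_c)\to1$.

For any event $A$ in the segment, data processing gives $\mathbb Q^c(A)\log(1/P(A))\le n(\phi(c)+\varepsilon)+\log2$. Therefore

$$
\mathbb Q^c(A)\to1\quad\Longrightarrow\quad P(A)\ge e^{-n(\phi(c)+2\varepsilon)}\ \text{ for large }n. \tag{8}
$$

Define $F_T$ as the indicator of

$$
A_{Z,T}\ \cup\ \bigcup_{T'\supseteq T}A_{T',T}.
$$

It reads only the columns in $T$. The decoy event $A_S$ raises every flag in $G_S$. Conversely, $G_S=\mathbf1$ requires $F_S=1$. Thus (7) and (8) give

$$
e^{-n(\phi(S)+2\varepsilon)}\le P(G_S=\mathbf1)\le2^d e^{-n(\phi(S)-2\varepsilon)}. \tag{9}
$$

Choose positive $\eta_n\to0$ with $1-\mathbb Q^Z(A_Z)\le\eta_n^2$. Let $E$ be the event that the conditional probability of $A_Z$, given the target entries of the signal segment, is at least $1-\eta_n$. This conditional probability is the same under $P$ and $\mathbb Q^Z$. Markov's inequality gives $\mathbb Q^Z(E)\ge1-\eta_n$, so (8) proves the first part of (6).

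The event $A_Z$ raises all flags. Hence $q=P_{G_S|E}$ satisfies $q(\mathbf1)\ge1-\eta_n$. Consider

$$
D(q\|P_{G_S})=\sum_gq(g)\log\frac{q(g)}{P(G_S=g)}.
$$

By (9), the term $g=\mathbf1$ is within $2\varepsilon n+o(n)$ of $n\phi(S)$. Each of the boundedly many other terms lies between $-1$ and $\eta_n\log(1/P(E))=o(n)$. □

**Lemma 4.** *Take $K$ independent blocks and an event $E$ of probability $p>0$ in a block. Let $W$ be the index of the first block in which $E$ occurs, or $K+1$ if there is none. For any finite-valued function $G$ of a block,*

$$
0\le I(G^K;W)-\bigl(1-(1-p)^K\bigr)D(P_{G|E}\|P_G)\le1. \tag{10}
$$

**Proof.** The case $p=1$ is trivial. Otherwise, given $W=w$, the blocks are independent. Those before $w$ are conditioned on $E^c$, block $w$ is conditioned on $E$ if $w\le K$, and the rest are unconditioned. Hence

$$
I(G^K;W)=P(W\le K)\,D(P_{G|E}\|P_G)+\mathbb E[W-1]\,D(P_{G|E^c}\|P_G).
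$$

The last term is at most $\frac{1-p}{p}\log\frac1{1-p}\le1$. □

For the next lemma, regard column $i$ as a party holding an input $y_i$ from a finite set. A *pattern* is a family of finite-valued functions $F_T(y_T)$, and we say that $F_T$ is *shown to* $T$.

Random variables $(V_S)$, with laws depending on $y$, *imitate* the pattern with error $\delta$ if each $S$ has a decoder and a Markov kernel $M_S$ such that, for every $y$:

- the decoder recovers $G_S(y)$ from $V_S$ with probability at least $1-\delta$;
- the law of $V_S$ is within total variation distance $\delta$ of $M_S(\cdot\mid G_S(y))$.

**Lemma 5.** *Suppose that the factors are pairwise dependent. For every pattern and every $\delta>0$ there are $N'$ and finite-valued maps $U_i=f_i(y_i,X_i^{N'})$ such that $(U_S)$ imitate the pattern with error $\delta$.*

**Proof.** A function shown to one party is simply included in its output, so assume $d\ge2$. Every $X_i$ is then nonconstant. Each party can approximate any finite private coin arbitrarily well from rows reserved for it, so we may use independent private coins.

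Two composition rules will be used. First, patterns can be imitated in parallel with fresh rows and coins, and the errors add. Second, suppose that the views of an auxiliary pattern, whose inputs include private coins, imitate the desired pattern. Then any imitation of the auxiliary pattern imitates the desired one, by composing decoders and kernels. Again the errors add.

It therefore suffices to treat a single function $F_T$, and each step below may treat the preceding steps as exact.

*Step 1: the sum of two bits.* Let parties $i,j$ hold $u,v\in\mathbb F_2$. Dependence gives finite-valued centered functions $\alpha(X_i),\beta(X_j)\in[-1,1]$ with $r=\mathbb E\alpha\beta>0$. From a fresh row, the parties privately draw signs $a,b$ with conditional means $\alpha(X_i),\beta(X_j)$. They output $(-1)^ua$ and $(-1)^vb$.

Each output is an unbiased sign, and their correlation is $(-1)^{u+v}r$. Their joint law thus depends only on $u+v$. Independent repetitions make $u+v$ decodable with arbitrarily small error.

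*Step 2: the conjunction of two bits.* Each party chooses $0\in\mathbb F_2^k$ if its bit is $1$, and a uniform vector otherwise. Show the sum of the two vectors to the pair. It is zero when both bits are $1$ and uniform otherwise. This imitates the conjunction with error $2^{-k}$.

*Step 3: any function of two inputs.* Working bit by bit, assume that $F(y_i,y_j)$ is Boolean. Write it as $\langle u,v\rangle$ over $\mathbb F_2$, where $u$ is the indicator vector of $y_i$ and $v=F(\cdot,y_j)$.

Party $i$ chooses vectors $u_1,\dots,u_k$ uniformly subject to $\sum u_l=u$. Party $j$ chooses bits $b_1,\dots,b_k$ uniformly subject to $\sum b_l=0$. For every $l$ and every vector $w$, use Step 2 to show the pair the bit

$$
[u_l=w]\ \wedge\ [\langle w,v\rangle+b_l=1].
$$

Put $o_l=\langle u_l,v\rangle+b_l$. The bits shown are equivalent to $(o_1,\dots,o_k)$ together with those $u_l$ for which $o_l=1$.

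The vector $(o_l)$ is uniform subject to $\sum o_l=F(y_i,y_j)$ and is independent of $(u_l)$. Unless all $o_l$ equal $1$, the exposed $u_l$ are independent and uniform. Hence $F$ is imitated with error at most $2^{1-k}$.

*Step 4: any function of $k\ge3$ inputs.* Say $T=\{1,\dots,k\}$. Identify each input set with a cyclic group, and let $\Omega$ be their product. Let $\tau_i$ be the permutation of $\Omega$ that adds $y_i$ to coordinate $i$.

Party 1 draws independent uniform permutations $\pi_1,\dots,\pi_k$ of $\Omega$. It outputs $\omega=\pi_1\tau_1(0)$ and the table $F\circ\pi_k^{-1}$. For $2\le i\le k$, use Step 3 to show

$$
\sigma_i=\pi_i\tau_i\pi_{i-1}^{-1}
$$

to $\{1,i\}$. Since $\sigma_k\cdots\sigma_2(\omega)=\pi_k(y_T)$, the set $T$ can read $F(y_T)$ from the table.

For fixed $y$, the permutations $\sigma_2,\dots,\sigma_k,\pi_k$ are independent and uniform. The view of $T$ is a function of the $\sigma_i$ and the pair $(\pi_k(y_T),F\circ\pi_k^{-1})$. The law of this pair depends only on $F(y_T)$, as one sees by composing $\pi_k$ with the transposition of two inputs having the same value of $F$.

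If some $\sigma_i$ is unseen, then $\omega$ is uniform and independent of $\pi_k$ and the other $\sigma_j$. If party 1 is absent, nothing is seen. Thus the view of a set not containing $T$ has a law that does not depend on $y$. □

**Proof of Theorem 1.** By Lemma 1, only sufficiency remains. Let $\phi\ge0$ satisfy (4), and fix $\varepsilon>0$. Take the block of Lemma 3 and apply Lemma 4 with $K=\lceil n/P(E)\rceil$. For large $n$, the variable $W$ fits into $z=\lceil e^{n(1+3\varepsilon)}\rceil$ bins. Also $(1-P(E))^K\le e^{-n}$. Equations (6) and (10) give

$$
\left|\frac{I(G_S^K;W)}{\log z}-\frac{\phi(S)}{1+3\varepsilon}\right|\le2\varepsilon+o(1). \tag{11}
$$

Fix a large $n$, and hence $z$. We will use the following bound. If finite-valued $V,V'$ satisfy $P(V\ne V')\le\delta\le1/2$, then

$$
|I(V;W)-I(V';W)|\le h(\delta)+\delta\log z, \tag{12}
$$

where $h$ is binary entropy. Indeed, with $B=[V\ne V']$, the chain rule gives $I(V;W)\le I(V';W)+H(B)+I(V;W\mid V',B)$, and the last term is at most $\delta\log z$.

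Measurable subsets of a product can be approximated in probability by finite unions of rectangles. Hence there are finite-valued functions $Y_i$ of column $i$ in the $K$ blocks, and functions $\widetilde F_T(Y_T)$, that agree with all the flag sequences $F_T^K$ except with probability $\delta$.

Apply Lemma 5 to this pattern, with inputs $Y_i$ and fresh rows that $W$ ignores. The resulting $U_1,\dots,U_d,W$ form a block grid. By decoding and (12),

$$
I(U_S;W)\ge I(\widetilde G_S;W)-h(\delta)-\delta\log z.
$$

Conversely, given $(Y,W)$, couple $U_S$ with a draw from $M_S(\cdot\mid\widetilde G_S)$ so that they differ with probability at most $\delta$. Data processing and (12) give the matching upper bound.

One more use of (12) shows that $I(U_S;W)\to I(G_S^K;W)$ for all $S$ as $\delta\to0$. Letting $n\to\infty$ and then $\varepsilon\to0$ in (11) proves $\phi\in\Pi$. □

**Remark 1.** Pairwise dependence cannot be dropped. Let $X_1,X_2$ be independent and nonconstant, and let $Z=X_1$. Every block grid has $\phi(\{1,2\})=\phi(\{1\})$, although the vector with $\phi(\{1\})=\phi(\{2\})=0$ and $\phi(\{1,2\})=1$ satisfies (4).

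## 4. Comparisons with Bivariate Analysis

For a pair $(X,Y)$, the hypercontractivity ribbon is the compact convex set

$$
\mathcal R(X,Y)=\{(\lambda,\mu)\in[0,1]^2:\ \lambda D_X(Q)+\mu D_Y(Q)\le D_{XY}(Q)\text{ for all tilts }Q\text{ of }(X,Y)\}.
$$

With suprema over tilts $Q\ne P_Z$ of $Z$, define

$$
\kappa_Z=\min_{(\lambda,\mu)\in\mathcal R(X,Y)}\ \sup_Q\frac{(1-\lambda)D_X(Q)+(1-\mu)D_Y(Q)}{D_Z(Q)},
\qquad
s_Z=\sup_Q\frac{D_{XY}(Q)}{D_Z(Q)}. \tag{13}
$$

An empty supremum is zero. Define $\kappa_X,\kappa_Y,s_X,s_Y$ symmetrically.

**Theorem 2.** *For every triple $(X,Y,Z)$,*

$$
C^+=\max\{\kappa_X,\kappa_Y,\kappa_Z\}.
$$

*In particular, $C^+$ depends only on $P_{XY}$, $P_{XZ}$ and $P_{YZ}$. If the triple is pairwise dependent, then also $C^-=\max\{s_X,s_Y,s_Z\}$.*

**Proof.** By (2), we may fix the target $Z$. Write a profile as $(a,b,t)$, with coordinates for $X$, $Y$ and $XY$.

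Let $(\lambda,\mu)$ attain the minimum in (13). For each $k>\kappa_Z$, the vector $(1-\lambda,1-\mu,0)/k$ lies in $\mathcal R_Z$. Lemma 1 therefore gives

$$
a+b-t\le(1-\lambda)a+(1-\mu)b\le\kappa_Z.
$$

If $X$ and $Y$ are independent, then $(1,1)\in\mathcal R(X,Y)$ and $\kappa_Z=0$, which constant maps attain. Assume now that they are dependent.

Let $\mathcal A\subseteq[0,1]^3$ be the closed convex hull of the origin and the points $(D_X,D_Y,D_{XY})/D_Z$ obtained from tilts of $Z$. The minimax theorem gives $(a,b,t_0)\in\mathcal A$ such that

$$
\kappa_Z=a+b-t,\qquad t=\max_{(\lambda,\mu)\in\mathcal R(X,Y)}(\lambda a+\mu b).
$$

The definition of the ribbon gives $t\le t_0$. Every point of $\mathcal A$ satisfies the target constraints in (4), so $(a,b,t)$ does too.

Both factors are nonconstant, so the constraints for singletons are trivial. Consider $(\lambda,\mu,\nu)$ in the ribbon of the source $XY$. Tilting only $X$ or only $Y$ shows that $\lambda+\nu\le1$ and $\mu+\nu\le1$. If $\nu=1$, the constraint is trivial. Otherwise $(\lambda,\mu)/(1-\nu)\in\mathcal R(X,Y)$, and it follows from the definition of $t$. Theorem 1 now gives $(a,b,t)\in\Pi$.

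For $C^-$, Lemma 1 gives $t-a-b\le t\le s_Z$. The vector $(0,0,s_Z)$ satisfies (4), so it lies in $\Pi$ by Theorem 1. □

### 4.1. Performance on Noiseless Relationships

**Corollary 1.**

*(a) $C^+=0$ if and only if some pair among $X,Y,Z$ is independent.*

*(b) For finite alphabets, $C^+=1$ if and only if some nonconstant variable is almost surely a function of each of $X,Y,Z$ separately.*

*(c) Over real triples $X=f(B,C)$, $Y=g(A,C)$, $Z=h(A,B)$ with independent causes $A,B,C$, the supremum of the population QOTIC is exactly $1/2$.*

**Proof.** (a) An independent pair forces $C^+=0$, because co-information is at most each pairwise mutual information.

Suppose that all pairs are dependent. Choose bounded standardized functions $\alpha(X),\beta(Y)$ with correlation $r>0$. For the tilt with density $1+\epsilon(\alpha+\beta)$,

$$
D_{XY}=\epsilon^2(1+r)+o(\epsilon^2),\qquad D_X+D_Y\ge\epsilon^2(1+r)^2+o(\epsilon^2).
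$$

Thus $(1,1)\notin\mathcal R(X,Y)$. Some tilt of $Z$ has $D_X>0$ and some has $D_Y>0$, so $\kappa_Z>0$.

(b) Tilting a common function makes all the divergences equal. This gives $\lambda+\mu\le1$ on the ribbon and hence $\kappa_Z\ge1$, while $C^+\le1$ always holds.

Conversely, $(1/2,1/2)$ lies in every ribbon. So $\kappa_Z$ is at most the strong data-processing constant of the channel from $Z$ that outputs $X$ or $Y$, labeled and chosen by a fair coin. For finite alphabets, this constant is below $1$ unless input and output have a nonconstant common function [4]. Such a function is common to all three variables.

(c) For grid variables $U,V,W$, we use the known bound [16]

$$
I(U;W)+I(V;W)\le I(B;W)+I(A;W)\le H(W).
$$

It gives $I(U;V;W)\le H(W)/2$, and the same holds on each axis.

For the lower bound, take fair bits $A,B,C$ and put $X=(B,C)$, $Y=(A,C)$, $Z=(A,B)$. Tilting $C$ shows that $\lambda+\mu\le1$ on $\mathcal R(X,Y)$. A point mass for $Z$ has $D_X=D_Y=D_Z/2$. Hence $\kappa_Z\ge1/2$. The bin labels of any block grid form a real triple generated by the independent causes $A^N,B^N,C^N$, and an ordinary grid separates these labels. □

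Thus a population QOTIC above $1/2$ rules out independent pairwise causes, and no smaller threshold does.

### 4.2. Performance on Noisy Relationships

**Corollary 2.** *Let $X,Y,Z$ be jointly Gaussian, or let them be three unbiased signs. Suppose that the absolute correlations $r,u,v$ of the pairs $XY,XZ,YZ$ lie in $(0,1)$. Then*

$$
\kappa_Z=
\begin{cases}
\dfrac{2ruv-r^2(u^2+v^2)}{1-r^2},& r\le\min\{u/v,\ v/u\},\\[2ex]
\min\{u^2,v^2\},&\text{otherwise.}
\end{cases} \tag{14}
$$

**Proof.** In entropic form [7,8], the theorems of Nelson and Bonami [23,24] state that a Gaussian pair, or a pair of unbiased signs, with absolute correlation $r$ has ribbon

$$
\{(\lambda,\mu)\in[0,1]^2:(1-\lambda)(1-\mu)\ge r^2\lambda\mu\}.
$$

Apply this to $(X,Z)$ and a tilt of $Z$, and let $\lambda\to0$ along the boundary. The result is $D_X\le u^2D_Z$, and likewise $D_Y\le v^2D_Z$. Small shifts of the mean of $Z$ approach equality in both bounds at once.

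Parametrize the boundary of $\mathcal R(X,Y)$ by $\lambda=1/(1+rs)$ and $\mu=s/(r+s)$. Then

$$
\kappa_Z=\min_{0\le s\le\infty}\left(\frac{rs}{1+rs}u^2+\frac r{r+s}v^2\right).
$$

The derivative has the sign of $(ru-v)+s(u-rv)$. In the first case of (14), the minimum is at $s=(v-ru)/(u-rv)$. In the second, it is at an endpoint. □

For example, take three noisy copies of a Gaussian signal, with independent Gaussian noises and coefficient of determination $R^2=\rho$ in each coordinate. All correlations equal $\rho$, so

$$
C^+=\frac{2\rho^3}{1+\rho}.
$$

At $R^2=1/2$, no partitioning strategy can give this linear relationship a population score above $1/6$.

## 5. Exploring Associations among More Variables

For pairwise dependent variables, Equation (2) and Theorem 1 express $C^\pm$ as linear optimizations under the constraints (4). The reduction to lower-order marginals extends as follows.

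**Theorem 3.** *Consider $m\ge3$ pairwise dependent variables. If $m$ is odd, their $(m-1)$-variate marginals determine $C^+$ but do not in general determine $C^-$. If $m$ is even, they determine $C^-$ but do not in general determine $C^+$.*

**Proof.** Fix a target and put $d=m-1$. The coefficient of $\phi([d])$ in (2) is $\pm(-1)^m$.

Suppose first that it is negative. Define $\Pi'\supseteq\Pi$ by nonnegativity and (4), keeping only those target constraints with $\lambda_{[d]}=0$. The set $\Pi'$ is determined by the proper marginals. We show that the objective has the same supremum on $\Pi'$ and $\Pi$.

Let $\phi\in\Pi'$. Replacing its coordinate $\phi([d])$ by zero gives a vector that satisfies all target constraints. Apply Lemma 2 to this vector with $c=Z$, and let $\psi$ be a limit point of $(\sum_j\theta_jD_S(Q^j))_S$ as $\varepsilon\to0$. These vectors are bounded by $1+\varepsilon$, so a limit point exists. It dominates $\phi$ on proper subsets, and by (3) it satisfies the constraints of the sources $Z$ and $[d]$.

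Obtain $\phi'$ from $\phi$ by setting $\phi'([d])=\min\{\phi([d]),\psi([d])\}$. The target constraints hold because $\phi'\le\psi$. A constraint of the source $[d]$ reads

$$
\sum_{S\ne[d]}\lambda_S\phi(S)\le(1-\lambda_{[d]})\,t,
$$

and it holds for both $t=\phi([d])$ and $t=\psi([d])$. The other constraints are unchanged. So $\phi'\in\Pi$, and its objective is at least that of $\phi$.

Suppose next that the coefficient is positive. Let bits $a_1,\dots,a_m$ equal one fair bit with probability $\rho>0$, and be independent fair bits otherwise. Let the $i$th variable be $(a_i,b_i)$, where $b$ is independent of $a$ and is uniform either on all binary vectors or on those of even parity. Both laws are pairwise dependent, and they have the same proper marginals.

Under the parity law, the grid that reads the $b_i$ has objective $1$. Under the other law, the channel from any target to the factors ignores its input with probability $1-\rho$. Convexity gives $D_S\le\rho D_Z$ for every tilt of the target. By Lemma 1, the objective is at most $2^d\rho$, which is below $1$ for small $\rho$. □

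## 6. Conclusions and Future Works

For pairwise dependent factors, the Brascamp–Lieb inequalities of one row describe every information profile attainable by separate block partitions, per bit of the target. For every triple, the resulting maximum of the trivariate information coefficient is a function of the bivariate marginals. Among pairwise dependent triples with the same marginals, it is the minimum that can tell them apart, and QOTIC does not use the minimum.

These results have limitations. They concern population values, and the construction uses very long blocks and very many factor bins. For ordinary grids on single rows, our formula is an upper bound, and we do not claim that the marginals determine that restricted optimum. It remains open to find the characteristic region when some factors are independent, and to determine how quickly it is approached under a limit on the total number of cells.
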